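# When Can the Split Equality of Monotone Inclusion and $f$-Fixed Point Problems Be Solved for $f$-Nonexpansive Mappings?

Claude

*Autonomous unpublished manuscript*

**Summary**

The split equality of monotone inclusion and $f$-fixed point problems has been solved iteratively for Bregman relatively $f$-nonexpansive mappings. We ask whether this can be done for $f$-nonexpansive mappings. Let the spaces be infinite-dimensional separable Hilbert spaces, and let both sides of the problem use the same strongly convex $C^3$ function $f$, whose gradient is uniformly continuous on bounded sets. We prove a dichotomy. If the space is a countable union of weakly compact sets on each of which $\nabla f$ is weakly continuous, then a conceptual algorithm converges strongly to a solution whenever one exists. Otherwise, no method whose iterates are Borel functions of the data does so, even weakly. For the common solution problem in a single space, we classify all duality mappings of $\ell_p$ and $L_p[0,1]$, $1<p<\infty$. For the normalized duality mapping, a convergent Borel method exists only when $p=2$.

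**KEYWORDS:** Split equality problem, monotone inclusion, $f$-nonexpansive mapping, piecewise weak continuity, duality mapping, Borel method

## 1 | INTRODUCTION

Throughout, $E$ denotes a separable reflexive real Banach space and $E^*$ its dual. Hilbert spaces are identified with their duals. We call a convex function $f:E\to\mathbb R$ *admissible* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ and, on bounded sets, $f$ is bounded, uniformly convex and uniformly Fréchet differentiable. Its conjugate is written $f^*$, and its Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle .$$

The *$f$-fixed points* of $T:E\to E^*$ form the set $F_f(T)=\{x:Tx=\nabla f(x)\}$. Nonexpansiveness has two extensions to such mappings. The mapping $T$ is *$f$-nonexpansive* if
$$\|Tx-Ty\|\le\|\nabla f(x)-\nabla f(y)\|\qquad(x,y\in E).\tag{1}$$
It is *Bregman relatively $f$-nonexpansive* if $F_f(T)\neq\emptyset$, $\nabla f-T$ is demiclosed at zero, and
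$$D_f(y,\nabla f^*(Tx))\le D_f(y,x)\qquad(x\in E,\ y\in F_f(T)).\tag{2}$$

For $f=\frac12\|\cdot\|^2$, the $f$-fixed points are also called semi-fixed points or $J$-fixed points. Chidume and Idu [5] approximated them for $J$-pseudocontractive mappings, and Chidume and Ezea [4] for relatively weak $J$-nonexpansive mappings. In 2021, Wega and Zegeye [13] combined the class (2) with variational inequalities. A recent theorem for countable families of Bregman nonexpansive-type mappings is due to Uba [12].

Zegeye et al. [15] studied the problem of finding a point of
$$\Omega=\big\{(x,w): x\in F_f(T)\cap(A+B)^{-1}0,\ \ w\in F_g(G)\cap(C+D)^{-1}0,\ \ Sx=Kw\big\}.\tag{3}$$
Here $f,T,A,B$ are defined on $E_1$, and $g,G,C,D$ on $E_2$. The mappings $A,C$ are uniformly continuous and monotone, $B,D$ are maximal monotone, and $S,K$ are bounded linear mappings into $E_3$. They obtained strong convergence of an inertial method, with step sizes bounded away from zero, when $f,g$ and their conjugates are strongly convex and $T,G$ are of type (2).

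Both classes (1) and (2) are introduced in [15], but only the second is treated. The two differ geometrically. Under (2), $F_f(T)$ is convex [13]. Under (1), it is the image under $\nabla f^*$ of the fixed point set of the nonexpansive mapping $T\circ\nabla f^*$. The image of a convex set under $\nabla f^*$ need not be convex [2]. Such images also occur as fixed point sets of right Bregman nonexpansive operators [9]. In (3), however, they must be intersected with sets that are convex in the primal variable. To our knowledge, the following question has not been considered.

**Question 1.** For which $f$ and $g$ is there a method that converges to a point of (3) for all $f$-nonexpansive $T$ and $g$-nonexpansive $G$?

The answer depends on the following property.

**Definition 1.** The gradient $\nabla f$ is *piecewise weakly continuous* if $E$ is a countable union of weakly compact sets on each of which $\nabla f$ is weak-to-weak continuous. Equivalently, the graph of $\nabla f$ is weakly $\sigma$-compact.

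In Hilbert spaces and in $\ell_p$, this property of both gradients is sufficient for a strongly convergent method (Theorem 1). In infinite-dimensional Hilbert spaces it is also necessary, provided the other function is strongly convex, $C^3$ and not quadratic (Theorem 2). This gives an exact criterion, in particular when $g=f$ is strongly convex and $C^3$ (Theorem 3). The criterion is strictly weaker than the customary hypothesis of weak sequential continuity (Example 2). Theorem 4 settles the one-space problem for every duality mapping of $\ell_p$ and $L_p[0,1]$. The negative results apply to all Borel methods, including those that see the whole instance at once.

Several ideas are borrowed. The selection rule in our algorithm is that of the low basis theorem of Jockusch and Soare [7]. Brattka, de Brecht and Pauly [3] developed it for the abstract problem of choosing a point of a closed set, and Neumann [10] related such choice problems to fixed points of nonexpansive mappings. Our tree construction follows the pattern of Hurewicz's theorem [8, Theorem 7.10] and of the Jayne–Rogers theorem on piecewise continuity [6]. Those results allow arbitrary closed sets, whereas (3) offers only convex constraints on a point and on its gradient. The main work, in Lemmas 5 and 6, is to show that the coupling $Sx=Kw$ makes such constraints sufficient.

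## 2 | PRELIMINARIES

**Lemma 1.** *Let $f$ be admissible, $A:E\to E^*$ continuous and monotone, $B$ maximal monotone, and $\lambda>0$.*

(i) *$\nabla f$ is a norm homeomorphism of $E$ onto $E^*$, with inverse $\nabla f^*$.*

(ii) *$A+B$ is maximal monotone.*

(iii) *$J_\lambda^B=(\nabla f+\lambda B)^{-1}\nabla f$ is single-valued, everywhere defined and continuous.*

*Proof.* See [14, Section 3.6] for (i), [11] for (ii), and [1] for the first two claims of (iii). For continuity, let $x_n\to x$, $y_n=J^B_\lambda x_n$ and $y=J^B_\lambda x$. Suppose $\|y_n-y\|\ge\varepsilon>0$ along a subsequence, and put $h_n=(y_n-y)/\|y_n-y\|$. Monotonicity of $\nabla f$ and of $B$ gives
$$\langle h_n,\nabla f(y+\varepsilon h_n)-\nabla f(y)\rangle\le\langle h_n,\nabla f(y_n)-\nabla f(y)\rangle\le\|\nabla f(x_n)-\nabla f(x)\|\to0 .$$
This contradicts uniform convexity on bounded sets. $\square$

We say that $E$ has *property (W)* if, for some $r>1$, the duality mapping $j:E^*\to E$ with gauge $t^{r-1}$ is single-valued and weakly sequentially continuous. Hilbert spaces and the spaces $\ell_p$, $1<p<\infty$, have this property. The next lemma is Minty's argument.

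**Lemma 2.** *In the setting of Lemma 1, let $\{\hat x_n\}$ be dense in $E$.*

(i) *Put $y_n=J_1^B\hat x_n$ and $y_n^*=\nabla f(\hat x_n)-\nabla f(y_n)+Ay_n$. Then $0\in(A+B)x$ if and only if $\langle y_n-x,y_n^*\rangle\ge0$ for all $n$.*

(ii) *If $E$ has property (W) and $T$ is $f$-nonexpansive, then $x\in F_f(T)$ if and only if*
$$\langle j(\nabla f(\hat x_n)-\nabla f(x)),\nabla f(\hat x_n)-T\hat x_n\rangle\ge0\quad\text{for all }n.$$

*Proof.* (i) If $b\in By$, then $y=J_1^B\nabla f^*(\nabla f(y)+b)$. By continuity, the pairs $(y_n,y_n^*)$ therefore form a dense subset of the graph of $A+B$. The claim follows from maximal monotonicity.

(ii) Put $N=T\circ\nabla f^*$ and $\xi=\nabla f(x)$. By density, the inequalities say that $\langle j(b-\xi),b-Nb\rangle\ge0$ for every $b\in E^*$. This holds if $N\xi=\xi$, because $N$ is nonexpansive. Conversely, take $b=\xi+th$ with $h=N\xi-\xi$, divide by $t^{r-1}$, and let $t\downarrow0$. We obtain $-\|h\|^r\ge0$. $\square$

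We now specify what a method is. Fix the spaces and the functions $f,g$. An *instance* is a tuple $(A,B,T,C,D,G,S,K)$ as in (3), where $T$ is $f$-nonexpansive and $G$ is $g$-nonexpansive. It is *consistent* if $\Omega\ne\emptyset$. A family of instances indexed by the points $\tau$ of a separable metric space is *Borel* if $A_\tau x$, $J_\lambda^{B_\tau}x$, $T_\tau x$, $S_\tau x$ and their counterparts on $E_2$ are Borel functions of $(\tau,\lambda,x)$.

**Definition 2.** A *Borel method* assigns a sequence $\{(x_n,w_n)\}$ to each consistent instance, in such a way that, along every Borel family of consistent instances, each $(x_n,w_n)$ is a Borel function of $\tau$.

Problem (3) is *iteratively solvable* if some Borel method converges strongly to a point of $\Omega$ on every consistent instance. It is *iteratively unsolvable* if every Borel method fails, on some consistent instance, to converge even weakly to a point of $\Omega$.

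Compositions and pointwise limits preserve Borel measurability. The definition therefore covers recursions built from the operators, resolvents and adjoints with Borel rules for the parameters, including inertia, anchoring, adaptive steps, line searches and inner loops. Pointwise *weak* limits of Borel mappings into $E$ are also Borel, since the functionals in $E^*$ generate the Borel sets of $E$.

Let $\mathbb S$ be the set of finite sequences of natural numbers. We write $|s|$ for the length of $s$, and $s\preceq t$ if $s$ is an initial segment of $t$. Fix an enumeration $s_0=\emptyset,s_1,s_2,\dots$ of $\mathbb S$ in which each sequence comes after its proper initial segments.

A *tree* is a nonempty set $\tau\subset\mathbb S$ closed under initial segments. Its set of *branches* is $[\tau]=\{\alpha\in\mathbb N^{\mathbb N}:\alpha|n\in\tau\text{ for all }n\}$. The trees form a compact metrizable space $\mathrm{Tr}\subset\{0,1\}^{\mathbb S}$. We use two classical facts.

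- The set $\mathrm{IF}=\{\tau:[\tau]\ne\emptyset\}$ is not Borel [8, Theorem 27.1].
- A Borel mapping from an arbitrary subspace of a metric space into a nonempty Polish space extends to a Borel mapping on the whole space [8, Theorem 12.2].

Given points $(x_s)_{s\in\mathbb S}$ of $E_1$, we write
$$Q_\tau=\overline{\mathrm{co}}\,\{x_s:s\in\tau\},$$
and $N_Q$ denotes the normal cone mapping of a closed convex set $Q$.

**Lemma 3.** *Consider instances indexed by $\tau\in\mathrm{Tr}$ in which $A=0$, $B=N_{Q_\tau}$, and the other data do not depend on $\tau$. If they are consistent exactly for $\tau\in\mathrm{IF}$, then (3) is iteratively unsolvable.*

*Proof.* The resolvent of $N_Q$ is the Bregman projection $P^f_Q$. Put $Q_{\tau,n}=\mathrm{co}\{x_{s_k}:k\le n,\ s_k\in\tau\}$. This set is locally constant in $\tau$, so $P^f_{Q_{\tau,n}}x$ is continuous in $(\tau,x)$. These points form a minimizing sequence for the coercive strictly convex function $D_f(\cdot,x)$ on $Q_\tau$. Hence they converge weakly to $P^f_{Q_\tau}x$, and the family is Borel.

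Suppose that a Borel method converges weakly to a solution for every $\tau\in\mathrm{IF}$. The limit is a Borel function on $\mathrm{IF}$. Extend it to a Borel function $(x(\tau),w(\tau))$ on $\mathrm{Tr}$. Let $\Omega'$ be the closed set defined by the constraints that do not involve $B$. Then
$$\mathrm{IF}=\{\tau:(x(\tau),w(\tau))\in\Omega',\ P^f_{Q_\tau}x(\tau)=x(\tau)\}$$
is Borel, a contradiction. $\square$

The last lemma is a form of Mazur's construction of basic sequences. In a Hilbert space, $P_F$ denotes the metric projection onto $F$.

**Lemma 4.** *Let $F_0\subset F_1\subset\cdots$ be finite-dimensional subspaces of a Hilbert space $H$. For $k\ge1$, let $u_k\in F_k$ satisfy $\|P_{F_{k-1}}u_k\|<4^{-k}\|u_k\|$, and put $U=\overline{\mathrm{span}}\{u_k\}$.*

(i) *There are bounded linear functionals $a_k$ on $H$ that vanish on $F_0$, satisfy $a_k(u_l)=\delta_{kl}$, and separate the points of $U$.*

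(ii) *$U\cap F_n=\mathrm{span}\{u_1,\dots,u_n\}$ for all $n\ge0$. In particular, $U\cap F_0=\{0\}$.*

*Proof.* We may assume $\|u_k\|=1$. The vector $u_k-P_{F_{k-1}}u_k$ lies in $F_k\cap F_{k-1}^\perp$ and has norm in $[\frac34,1]$. Let $y\in F_n$ and $(c_k)_{k>n}\in\ell_2$, and put $\nu=(\|y\|^2+\sum c_k^2)^{1/2}$. Since $\sum4^{-k}|c_k|\le\nu/3$, orthogonality gives
$$\tfrac13\nu\le\Big\|y+\sum_{k>n}c_ku_k\Big\|\le2\nu.\tag{4}$$
For $n=0$, this identifies $F_0+U$ with $F_0\oplus\ell_2$. Extending the coordinate functionals to $H$ proves (i). If $\sum_{k\ge1} c_ku_k\in F_n$, apply (4) with $y=-\sum_{k>n}c_ku_k\in F_n$. It follows that $c_k=0$ for $k>n$, which proves (ii). $\square$

## 3 | MAIN RESULTS

We first give a convergent algorithm. We then show that its main hypothesis is necessary.

**Assumptions**

- (A1) $E_1,E_2,E_3$ are separable and reflexive, and $E_1,E_2$ have property (W), with duality mappings $j_1,j_2$.
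- (A2) $f$ and $g$ are admissible.
- (A3) $\nabla f$ and $\nabla g$ are piecewise weakly continuous.

Put $X=E_1\times E_1^*\times E_2\times E_2^*$. By (A3), there are weakly compact sets $\Gamma_m\subset X$ such that
$$\{(x,\nabla f(x),w,\nabla g(w)):x\in E_1,\ w\in E_2\}=\bigcup_{m\ge1}\Gamma_m .$$

**Algorithm 3.1**

**Initialization:** Fix dense sequences $\{\hat x_n\}\subset E_1$, $\{\hat w_n\}\subset E_2$ and $\{\zeta_n\}\subset E_3^*$. List as $U_1,U_2,\dots$ the closed balls of $X$ with positive rational radii and centres in a countable dense set. Put $M_0=X$ and $n=1$.

**Step 1:** Evaluate
$$\begin{aligned}y_n&=J_1^B\hat x_n,& y_n^*&=\nabla f(\hat x_n)-\nabla f(y_n)+Ay_n,\\ v_n&=J_1^D\hat w_n,& v_n^*&=\nabla g(\hat w_n)-\nabla g(v_n)+Cv_n.\end{aligned}$$

**Step 2:** Let $M_n$ consist of the points $(x,\xi,w,\eta)\in M_{n-1}$ that satisfy
$$\begin{gathered}\langle y_n-x,y_n^*\rangle\ge0,\qquad\langle j_1(\nabla f(\hat x_n)-\xi),\nabla f(\hat x_n)-T\hat x_n\rangle\ge0,\\ \langle v_n-w,v_n^*\rangle\ge0,\qquad\langle j_2(\nabla g(\hat w_n)-\eta),\nabla g(\hat w_n)-G\hat w_n\rangle\ge0,\\ \langle x,S^*\zeta_n\rangle=\langle w,K^*\zeta_n\rangle .\end{gathered}\tag{5}$$

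**Step 3:** Let $m(n)$ be the least $m$ with $\Gamma_m\cap M_n\ne\emptyset$, and put $Z=\Gamma_{m(n)}\cap M_n$. For $i=1,\dots,n$ in turn, if $Z\cap U_i\ne\emptyset$, *accept* $U_i$ and replace $Z$ by $Z\cap U_i$.

**Step 4:** Take the first accepted ball of least radius. Let $(x_n,w_n)$ be the $E_1$ and $E_2$ components of its centre, or $(0,0)$ if no ball was accepted. Increase $n$ by one and return to Step 1.

**Remark 1.** Each iteration evaluates each item of the data once. The tests in Step 3 are nonconvex, however, so the algorithm is conceptual and no claim of efficiency is made.

**Theorem 1.** *Under (A1)–(A3), Algorithm 3.1 is a Borel method that converges strongly to a point of $\Omega$ on every consistent instance.*

*Proof.* By Lemma 2, $(x,\nabla f(x),w,\nabla g(w))$ lies in $M=\bigcap_n M_n$ if and only if $(x,w)\in\Omega$. Weakly compact subsets of $X$ are weakly metrizable, and (5) is preserved by weak limits of sequences. Thus each $\Gamma_m\cap M_n$ is weakly compact.

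Since $\Omega\neq\emptyset$, the sequence $m(n)$ is well defined, nondecreasing and bounded. Let $m$ be its eventual value. By compactness, $Z_0=\Gamma_m\cap M$ is nonempty.

Apply the rule of Step 3 to $Z_0$ and the whole list of balls, and call this the *limit run*. It produces nonempty weakly compact sets $Z_0\supset Z_1\supset\cdots$. Choose $z\in\bigcap_i Z_i$. Every listed ball containing $z$ is accepted in the limit run.

We claim that, for each $i$, iteration $n$ decides on $U_i$ as the limit run does once $n$ is large. Assume this for $U_1,\dots,U_{i-1}$, and let $U$ be the intersection of those accepted. The weakly compact sets $\Gamma_m\cap M_n\cap U\cap U_i$ decrease to $Z_{i-1}\cap U_i$. They are all nonempty if this set is nonempty, and eventually empty otherwise. The claim follows by induction.

Given $\varepsilon>0$, choose $U_i\ni z$ of radius at most $\varepsilon$. For large $n$, it is accepted at iteration $n$. The ball chosen in Step 4 then meets $U_i$ and has radius at most $\varepsilon$, so its centre is within $3\varepsilon$ of $z$. Hence $(x_n,w_n)$ converges strongly to the corresponding components of $z$, which form a point of $\Omega$.

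Finally, fix a weakly compact set $W\subset X$. The condition $W\cap M_n\ne\emptyset$ is norm closed in the finitely many evaluated vectors that define $M_n$. Indeed, if those vectors converge in norm, a subsequence of witnesses converges weakly in $W$, and (5) passes to the limit. Each iterate takes countably many values, each on a countable Boolean combination of such conditions. The method is therefore Borel. $\square$

We turn to necessity. The first step shows that a single affine subspace detects the failure of piecewise weak continuity.

**Lemma 5.** *Let $f$ be admissible on a separable Hilbert space $H$, and suppose that $\nabla f$ is not piecewise weakly continuous. Then there are a bounded family $(x_s)_{s\in\mathbb S}$, bounded linear functionals $(a_s)_{s\ne\emptyset}$, and a closed affine subspace $L$ with the following properties.*

(a) *For every $\alpha\in\mathbb N^{\mathbb N}$, the norm limit $x_\alpha=\lim_n x_{\alpha|n}$ exists, and $\nabla f(x_\alpha)\in L$.*

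(b) *$\nabla f(x_s)\notin L$ for every $s\in\mathbb S$.*

(c) *$a_s(x_t)=1$ if $s\preceq t$, and $a_s(x_t)=0$ otherwise. If $x\in Q_\tau$ and all $a_s(x)\in\{0,1\}$, then $x=x_t$ with $t\in\tau$, or $x=x_\alpha$ with $\alpha\in[\tau]$.*

*Proof.* Let $\Gamma\subset H\times H$ be the graph of $\nabla f$. For $z=(x,\xi)\in H\times H$, put $d(z)=\nabla f(x)-\xi$.

*Step 1: gaps.* Call a subset of $\Gamma$ *small* if it is covered by countably many weakly compact subsets of $\Gamma$. Let $P$ be the set of points of $\Gamma$ that have no small norm neighbourhood in $\Gamma$. By the Lindelöf property, $\Gamma\setminus P$ is small. Hence $P\ne\emptyset$.

An *$\varepsilon$-gap* is a point $z=(x,\xi)\notin\Gamma$ that is the weak limit of points $z^i=(x^i,\xi^i)\in P$ with $\|z^i-z\|\le\varepsilon$. Gaps have two properties.

(G1) *For every $z'\in P$ and $\varepsilon>0$, there is an $\varepsilon$-gap within distance $\varepsilon$ of $z'$.*

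Indeed, let $W$ be the weak closure of $P\cap\overline B(z',\varepsilon/2)$. It is weakly compact and metrizable, and it lies in that ball. If $W\subset\Gamma$, then $\Gamma\cap\overline B(z',\varepsilon/2)\subset W\cup(\Gamma\setminus P)$ is small, contrary to $z'\in P$. Any point of $W\setminus\Gamma$ is the required gap.

(G2) *For a gap as above, $\liminf\|x^i-x\|>0$ and $\liminf\|\xi^i-\xi\|>0$.*

Otherwise, continuity of $\nabla f$ or of $\nabla f^*$ would give $z\in\Gamma$.

*Step 2: two cases.* Exactly one of the following holds.

**Case I.** For every $z'\in P$, every $\varepsilon>0$ and every finite-dimensional subspace $F$, the gap $z=(x,\xi)$ in (G1) can be chosen with $d(z)\notin F+\mathbb R\xi$.

**Case II.** There are $\bar z\in P$, $\bar\varepsilon>0$ and a finite-dimensional subspace $\bar F$ such that $d(z)\in\bar F+\mathbb R\xi$ for every $\bar\varepsilon$-gap $z=(x,\xi)$ within distance $\bar\varepsilon$ of $\bar z$.

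In Case I, take any $\bar z\in P$, and put $\bar\varepsilon=1$ and $\bar F=\{0\}$. In both cases, put $\varepsilon_n=2^{-n-3}\bar\varepsilon$.

*Step 3: construction.* We choose an $\varepsilon_{|s|}$-gap $z_s=(x_s,\xi_s)$ for each $s$, in the order $s_0,s_1,\dots$.

Start with an $\varepsilon_0$-gap within $\varepsilon_0$ of $\bar z$. By (G2), some term $z^i$ of its sequence has $\xi^i\notin\bar F$. Applying (G1) at this term with a small $\varepsilon$, we obtain an $\varepsilon_0$-gap $z_\emptyset$ with
$$\|z_\emptyset-\bar z\|\le3\varepsilon_0,\qquad\xi_\emptyset\notin\bar F.$$

Once $z_{s_0},\dots,z_{s_k}$ are chosen, put
$$F_k=\bar F+\mathrm{span}\{x_{s_l},\xi_{s_l},d(z_{s_l}):l\le k\}.$$
For $k\ge1$, let $t$ be $s_k$ with its last entry deleted. We choose $z_{s_k}$ so that $(u_k,v_k)=z_{s_k}-z_t$ satisfies
$$\|(u_k,v_k)\|<2\varepsilon_{|t|},\qquad\|P_{F_{k-1}}u_k\|<4^{-k}\|u_k\|,\qquad\|P_{F_{k-1}}v_k\|<4^{-k}\|v_k\|.\tag{6}$$
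This is possible. By weak convergence and (G2), the inequalities hold with a sufficiently late term of the sequence of $z_t$ in place of $z_{s_k}$. They persist near that term, where (G1) provides an $\varepsilon_{|s_k|}$-gap. In Case I we also arrange that
$$d(z_{s_k})\notin F_{k-1}+\mathbb R\xi_{s_k}.\tag{7}$$
Every $z_s$ lies within $3\varepsilon_0+2\sum_n\varepsilon_n<\bar\varepsilon$ of $\bar z$.

*Step 4: verification.* Put $V=\overline{\mathrm{span}}\{v_k\}$ and $L=\xi_\emptyset+V$. All $\xi_s$ belong to $L$.

By (6), each sequence $\{z_{\alpha|n}\}$ is Cauchy. Its $n$th term is within $\varepsilon_n$ of the closed set $\Gamma$, so its limit lies in $\Gamma$. This proves (a).

For (b), we must show that $d(z_s)\notin V$. Lemma 4 gives $V\cap F_0=\{0\}$ and
$$V\cap F_k=\mathrm{span}\{v_1,\dots,v_k\}\subset F_{k-1}+\mathbb R\xi_{s_k}\qquad(k\ge1).$$
Since $0\ne d(z_{s_k})\in F_k$, this and (7) settle Case I. In Case II, write $d(z_s)=y+c\,\xi_s$ with $y\in\bar F$. If $d(z_s)\in V$, then
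$$y+c\,\xi_\emptyset=d(z_s)-c(\xi_s-\xi_\emptyset)\in V\cap F_0=\{0\}.$$
As $\xi_\emptyset\notin\bar F$, we get $c=0$ and $y=0$. Thus $d(z_s)=0$, a contradiction.

For (c), let $a_{s_k}$ be the functionals that Lemma 4 associates with $\{u_k\}$. They vanish at $x_\emptyset$, and $x_t=x_\emptyset+\sum_{\emptyset\ne s_k\preceq t}u_k$. This gives the values $a_s(x_t)$. The following relations hold at the generators of $Q_\tau$, and hence on $Q_\tau$:

- $a_s=0$ for $s\notin\tau$;
- $a_s\ge a_t$ for $s\preceq t$;
- $a_s+a_t\le1$ for incomparable $s,t$.

So if all $a_s(x)\in\{0,1\}$, then $\{\emptyset\}\cup\{s:a_s(x)=1\}$ is the set of initial segments of a node of $\tau$ or of a branch of $\tau$. The $a_s$ separate the points of $x_\emptyset+\overline{\mathrm{span}}\{u_k\}\supset Q_\tau$, and (c) follows. $\square$

The condition $a_s(x)\in\{0,1\}$ is not convex. We impose it through the second space. Call $g$ *curved* if it is $C^3$ near some point $\bar w$ at which $g''(\bar w)[h,h]>0$ for all $h\neq0$ and $g'''(\bar w)\ne0$. Every strongly convex $C^3$ function that is not a quadratic polynomial is curved.

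**Lemma 6.** *Let $g$ be admissible and curved on an infinite-dimensional Hilbert space $H$. Then there are a compact convex set $R$, a $g$-nonexpansive mapping $G$, and bounded linear functionals $b_k$, $k\ge1$, such that $w\mapsto(b_k(w))_k$ maps $R\cap F_g(G)$ onto $\{0,1\}^{\mathbb N}$.*

*Proof.* Put $\theta=g'''(\bar w)$, and choose a plane on which $v\mapsto\theta[v,v,v]$ does not vanish identically. This odd function is nonconstant on the ellipse $g''(\bar w)[v,v]=1$ in that plane. Its derivative along the ellipse is therefore nonzero at some point $v$. Taking a tangent vector $e$ of suitable sign and rescaling $v$, we have
$$\|v\|=1,\qquad g''(\bar w)[e,v]=0,\qquad\theta[e,v,v]=3\kappa>0 .$$

Put $\gamma(w)=\langle e,\nabla g(w)\rangle$ and $c=\gamma(\bar w)$. Let $G=P_{\Lambda}\circ\nabla g$, where $\Lambda=\{\eta:\langle e,\eta\rangle=c\}$. Then $G$ is $g$-nonexpansive and $F_g(G)=\{\gamma=c\}$.

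Near $\bar w$, the function $\gamma$ is $C^2$. Moreover, $\gamma'(\bar w)e>0$ and $v\in Y:=\ker\gamma'(\bar w)$. The implicit function theorem gives a $C^1$ function $t$ near $0\in Y$ such that
$$t(0)=0,\qquad t'(0)=0,\qquad\gamma(\bar w+y+t(y)e)=c.$$
Let $\Theta(h)=\gamma''(\bar w)[h,h]-\kappa\|h\|^2$, so that $\Theta(v)=2\kappa$. Choose $\delta\in(0,\frac13)$ such that $\Theta(h)\ge\kappa\|h\|^2$ whenever $\|h-v\|\le5\delta$. Then choose $r>0$ so small that $y\mapsto t(y)e$ is $\delta$-Lipschitz for $\|y\|\le r$, and $\|\gamma''-\gamma''(\bar w)\|\le\kappa$ on $\overline B(\bar w,2r)$.

Take an orthonormal sequence $\{h_k\}\subset Y$ orthogonal to $\bar w$, $e$ and $v$. For $\omega\in\{0,1\}^{\mathbb N}$, define
$$y_\omega=r\sum_{k\ge1}3^{-k}\omega_k(v+\delta h_k),\qquad w_\omega=\bar w+y_\omega+t(y_\omega)e .$$
The set $Z$ of all $w_\omega$ is compact and lies in $\{\gamma=c\}\cap\overline B(\bar w,2r)$. The functionals $b_k=3^k(r\delta)^{-1}\langle\cdot,h_k\rangle$ satisfy $b_k(w_\omega)=\omega_k$. With $R=\overline{\mathrm{co}}\,Z$, it remains to show that $R\cap\{\gamma=c\}=Z$.

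Suppose that $\omega$ and $\omega'$ first differ at $k$. Then $y_\omega-y_{\omega'}=\sigma v+\rho$, where
$$|\sigma|\ge\tfrac12r3^{-k},\qquad\|\rho\|\le\tfrac32r\delta3^{-k}\le3\delta|\sigma|.$$
In particular, $\|y_\omega-y_{\omega'}\|\le2|\sigma|$. It follows that $\|w_\omega-w_{\omega'}-\sigma v\|\le5\delta|\sigma|$, and so
$$\Theta(z-z')\ge\kappa\|z-z'\|^2\qquad(z,z'\in Z).\tag{8}$$

Each $w\in R$ is the barycentre of a probability measure $\nu$ on $Z$. By Taylor's formula,
$$c=\gamma(z)\ge\gamma(w)+\gamma'(w)(z-w)+\tfrac12\Theta(z-w)\qquad(z\in Z).$$
Integrate, and use the variance identity $\int\Theta(z-w)\,d\nu=\frac12\iint\Theta(z-z')\,d\nu\,d\nu$ together with (8). This gives
$$c\ge\gamma(w)+\frac\kappa4\iint\|z-z'\|^2\,d\nu(z)\,d\nu(z').$$
If $\gamma(w)=c$, then $\nu$ is a point mass, and $w\in Z$. $\square$

**Theorem 2.** *Let $E_1,E_2,E_3$ be infinite-dimensional separable Hilbert spaces, and let $f,g$ be admissible. If $\nabla f$ is not piecewise weakly continuous and $g$ is curved, then (3) is iteratively unsolvable. This holds already for instances with $A=C=0$ in which only $B$ varies, among normal cones of bounded closed convex sets.*

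*Proof.* Take the objects of Lemmas 5 and 6, and identify $E_3$ with $\ell_2$. Put $c_k=2^{-k}/(\|a_{s_k}\|+\|b_k\|)$ and
$$\begin{gathered}A=C=0,\qquad B=N_{Q_\tau},\qquad D=N_R,\qquad T=P_L\circ\nabla f,\\ Sx=(c_ka_{s_k}(x))_{k\ge1},\qquad Kw=(c_kb_k(w))_{k\ge1}.\end{gathered}$$
Then $T$ is $f$-nonexpansive, and $F_f(T)=\{x:\nabla f(x)\in L\}$.

By Lemma 6, a point $x$ is the first component of a solution if and only if
$$x\in Q_\tau,\qquad\nabla f(x)\in L,\qquad a_s(x)\in\{0,1\}\text{ for all }s\ne\emptyset .$$
By Lemma 5, these points are exactly the $x_\alpha$ with $\alpha\in[\tau]$. The instance is thus consistent exactly when $\tau\in\mathrm{IF}$, and Lemma 3 applies. $\square$

We can now answer Question 1.

**Theorem 3.** *Let $E_1,E_2,E_3$ be infinite-dimensional separable Hilbert spaces, and let $f,g$ be admissible. Assume one of the following:*

- *$E_1=E_2$, and $g=f$ is strongly convex and $C^3$;*
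- *$f$ and $g$ are both curved;*
- *$g$ is curved and $\nabla g$ is piecewise weakly continuous, with no further condition on $f$.*

*Then the following statements are equivalent.*

(i) *$\nabla f$ and $\nabla g$ are piecewise weakly continuous.*

(ii) *Problem (3) is iteratively solvable.*

(iii) *Some Borel method converges weakly to a solution on every consistent instance.*

(iv) *$F_f(T)$ and $F_g(G)$ are weakly $\sigma$-compact for every $f$-nonexpansive $T$ and every $g$-nonexpansive $G$.*

*Proof.* Theorem 1 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear.

Suppose that (i) fails. Under each of the three assumptions, one gradient is not piecewise weakly continuous while the other function is curved. Under the first assumption, this is because a quadratic polynomial has a weakly continuous gradient. Theorem 2, with the two sides exchanged if necessary, shows that (iii) fails.

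If (i) holds, then $F_f(T)$ is the preimage under $\nabla f$ of the closed convex fixed point set of $T\circ\nabla f^*$. It therefore meets each piece in Definition 1 in a weakly compact set. The same applies to $g$, so (iv) holds.

Finally, suppose that (i) fails, say for $f$, and take $T=P_L\circ\nabla f$ from Lemma 5. The intersection of $F_f(T)$ with the weakly closed set $\{x\in Q_{\mathbb S}:\text{all }a_s(x)\in\{0,1\}\}$ is $\{x_\alpha:\alpha\in\mathbb N^{\mathbb N}\}$. Since $a_s(x_\alpha)>\frac12$ exactly when $s$ is an initial segment of $\alpha$, the mapping $x_\alpha\mapsto\alpha$ is well defined and weakly continuous. As $\mathbb N^{\mathbb N}$ is not $\sigma$-compact, (iv) fails. $\square$

## 4 | APPLICATION

### 4.1 | Common Solutions in $\ell_p$ and $L_p$

When $E_1=E$ and $E_2=E_3=\{0\}$, problem (3) becomes
$$\text{find }x\in F_f(T)\cap(A+B)^{-1}0.\tag{9}$$
Theorem 2 does not apply to it, but for duality mappings Lemma 3 can be used directly.

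Let $\varphi$ be a *gauge*, that is, an increasing homeomorphism of $[0,\infty)$. On $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, the function $f(x)=\int_0^{\|x\|}\varphi(t)\,dt$ is admissible [14, Section 3.7]. For $x\neq0$, its gradient is the duality mapping
$$\nabla f(x)=\psi(\|x\|)\,|x|^{p-1}\operatorname{sgn}x,\qquad\text{where }\psi(t)=\varphi(t)/t^{p-1}.$$

**Theorem 4.** *Let $1<p<\infty$, and let $f$ be as above.*

(a) *In $\ell_p$, problem (9) is iteratively solvable if $\varphi(t)=ct^{p-1}$ for some $c>0$. Otherwise it is iteratively unsolvable.*

(b) *In $L_p[0,1]$, it is iteratively solvable if $p=2$ and $\varphi(t)=ct$ for some $c>0$. Otherwise it is iteratively unsolvable.*

*Proof.* In the positive cases, $\nabla f$ is weakly continuous on balls and $E$ has property (W), so Theorem 1 applies.

In the negative cases we use points $x_s=x_\emptyset+\sum_{\emptyset\ne t\preceq s}u_t$, where the nonzero vectors $u_t$ are disjointly supported, or are orthogonal in $L_2$. In the latter case the $x_s$ will be uniformly bounded functions, so that their closed convex hulls in $L_p$ and $L_2$ agree. By continuity of the coefficients, every $x\in Q_\tau$ has the form $x_\emptyset+\sum_{t\ne\emptyset} m_tu_t$, where
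$$m_t=0\ \ (t\notin\tau),\qquad0\le m_t\le m_s\ \ (\emptyset\ne s\preceq t),\qquad\sum_{|t|=n}m_t\le1 .$$
Hence, for any $q>1$,
$$\sum_{|t|=n}m_t^q\le1,\ \text{ with equality for all }n\text{ only if }m\text{ is the indicator of a branch of }\tau.\tag{10}$$

*Case 1: $\psi$ is not constant, in either space.* Choose $0<r_0<r_1$ with $\psi(r_0)\ne\psi(r_1)$. Let $r$ be the least number in $[r_0,r_1]$ with $\psi(r)=\psi(r_1)$. Then $r>r_0$, and $\psi\ne\psi(r)$ on $[r_0,r)$.

Take nonnegative, disjointly supported unit vectors $(e_s)_{s\in\mathbb S}$, and numbers $\rho_n>0$ with $\sum_{n\ge1}\rho_n^p=r^p-r_0^p$. Put $x_\emptyset=r_0e_\emptyset$ and $u_t=\rho_{|t|}e_t$. Let $\pi$ be multiplication by the indicator of the support of $e_\emptyset$, and define
$$Tx=(I-\pi)\nabla f(x)+\psi(r)\,x_\emptyset^{\,p-1}.$$
This mapping is $f$-nonexpansive, because $\|I-\pi\|\le1$. For $x\in Q_\tau$,
$$\pi\nabla f(x)=\psi(\|x\|)\,x_\emptyset^{\,p-1},\qquad\|x\|^p=r_0^p+\sum_n\rho_n^p\sum_{|t|=n}m_t^p\in[r_0^p,r^p].$$
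Thus $x\in F_f(T)$ if and only if $\|x\|=r$. By (10), this requires $[\tau]\ne\emptyset$. Conversely, for $\alpha\in[\tau]$, the points $x_{\alpha|n}$ converge to a point of $Q_\tau$ of norm $r$. Lemma 3 applies.

*Case 2: $\psi\equiv c$, $E=L_p[0,1]$ and $p\ne2$.* Identify $E$ isometrically with $L_p[0,1]\oplus_pL_p[0,1]$. On $E^*$, define
$$N(\xi,\eta)=\tfrac12(\xi,\eta)+\tfrac12(c-\eta,c-\xi).$$
This is an average of two isometries, so $T=N\circ\nabla f$ is $f$-nonexpansive. For $0\le y\le1$, the point $(y,1-y)$ belongs to $F_f(T)$ if and only if $y^{p-1}+(1-y)^{p-1}=1$ almost everywhere. Since $p\ne2$, this means that $y\in\{0,1\}$ almost everywhere, or equivalently that $\|2y-1\|_2=1$.

Partition $(0,1]$ into intervals $I_n$ of length $2^{-n}$, $n\ge1$. For $|t|=n$, let the $r_t$ be distinct Rademacher functions on $I_n$, extended by zero. Put $x_\emptyset=(\frac12,\frac12)$ and $u_t=\frac12(r_t,-r_t)$. Every point of $Q_\tau$ has the form $(y,1-y)$ with $0\le y\le1$, and
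$$\|2y-1\|_2^2=\sum_n2^{-n}\sum_{|t|=n}m_t^2 .$$
By (10), this can equal $1$ only if $[\tau]\neq\emptyset$. It does equal $1$ at $\lim_n x_{\alpha|n}$ for every $\alpha\in[\tau]$. Lemma 3 applies again. $\square$

### 4.2 | Semi-Nonexpansive Mappings

For $f=\frac12\|\cdot\|^2$, condition (1) reads $\|Tx-Ty\|\le\|Jx-Jy\|$, where $J$ is the normalized duality mapping. Such mappings are called semi-nonexpansive in [15]. Taking $\varphi(t)=t$ in Theorem 4 gives the following.

**Corollary 1.** *In $\ell_p$ and in $L_p[0,1]$, $1<p<\infty$, problem (9) for semi-nonexpansive mappings is iteratively solvable if $p=2$, and iteratively unsolvable if $p\ne2$.*

### 4.3 | Nearly Quadratic Functions

**Corollary 2.** *For $\varepsilon>0$, define on $\ell_2$*
$$f_1(x)=\tfrac12\|x\|^2+\varepsilon\sum_i\Big(\sqrt{1+x_i^2}-1\Big),\qquad f_2(x)=\tfrac12\|x\|^2+\varepsilon\Big(\sqrt{1+\|x\|^2}-1\Big).$$
*Problem (9) is iteratively solvable for $f_1$ and iteratively unsolvable for $f_2$.*

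*Proof.* Both functions are strongly convex with constant $1$ and have $(1+\varepsilon)$-Lipschitz gradients. The gradient of $f_1$ acts coordinatewise, so it is weakly continuous on balls and Theorem 1 applies. The function $f_2$ comes from the nonlinear gauge $t+\varepsilon t/\sqrt{1+t^2}$, so Theorem 4 applies. $\square$

Both functions satisfy every condition imposed on $f$ in [15]. Thus (2) cannot be replaced by (1) in the convergence theorem of [15], whichever Borel method is substituted for the algorithm used there.

## 5 | EXAMPLES

Both examples are computed exactly. The first shows that the positive half of Theorem 3 cannot be obtained from the known iteration.

**Example 1.** On $\mathbb R^2$, let $f(x)=\frac12\langle x,Mx\rangle$, where $M=\begin{pmatrix}1&2\\2&5\end{pmatrix}$. Let $A=0$, let $B$ be the normal cone of $\mathbb R\times\{0\}$, and let $Tx$ be the orthogonal projection of $Mx$ onto $\mathbb R(1,1)$. Then $T$ is $f$-nonexpansive, and $0$ is the only solution of (9).

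With anchor $0$, no inertia and $S=K=0$, the algorithm of [15] reads
$$y_n=J^B_{\lambda_n}x_n,\qquad Mx_{n+1}=(1-\alpha_n)\big[\beta My_n+(1-\beta)Ty_n\big],$$
where $\alpha_n,\beta\in(0,1)$ and $\alpha_n\to0$. Let $t_n$ be the first coordinate of $Mx_n$. Then $y_n=(t_n,0)$ and $Ty_n=\frac32t_n(1,1)$, so
$$t_{n+1}=(1-\alpha_n)\,\frac{3-\beta}{2}\,t_n .$$
If $t_1\ne0$, the iterates are unbounded for every such choice of $\alpha_n$ and $\beta$. For instance, $\beta=\frac12$, $\alpha_n=\frac1{n+1}$ and $t_1=1$ give $t_n=(5/4)^{n-1}/n$. By Theorem 1, our Algorithm 3.1 converges to $0$ on this instance.

**Example 2.** Piecewise weak continuity cannot be replaced by weak sequential continuity in Theorem 3. Let $\chi\ge0$ be a $C^\infty$ function supported in $[\frac12,\frac32]$, with $\chi(1)=1$. On $\ell_2$, put
$$\Sigma(x)=\sum_{i\ge2}\chi(x_i),\qquad\phi(x)=\exp(-\Sigma(x))\sin x_1,\qquad f=\tfrac12\|\cdot\|^2+\varepsilon\phi .$$
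On each closed ball of radius $\frac14$, the function $\phi$ depends on finitely many coordinates. Hence $f$ is $C^\infty$ and $\nabla f$ is piecewise weakly continuous.

The elementary inequality $(\chi')^2\le2\|\chi''\|_\infty\chi$ gives $\|\nabla\Sigma\|^2\le2\|\chi''\|_\infty\Sigma$. Also $\|\Sigma''\|\le\|\chi''\|_\infty$. So $\phi''$ is bounded, and for small $\varepsilon>0$ the function $f$ is strongly convex with a Lipschitz gradient. Problem (3) with $g=f$ is therefore iteratively solvable.

However, $\nabla f$ is not weakly sequentially continuous. The unit vectors $e_n$ converge weakly to $0$, while $\partial_1f(e_n)=\varepsilon\exp(-1)$ for $n\ge2$ and $\partial_1f(0)=\varepsilon$.

## 6 | CONCLUSION

For $f$-nonexpansive mappings, the existence of a convergent Borel method for (3) depends on the weak topology of the graphs of the gradients. In infinite-dimensional separable Hilbert spaces, under the hypotheses of Theorem 3, such a method exists exactly when both graphs are weakly $\sigma$-compact. Weak convergence is then no easier to achieve than strong convergence.

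For the one-space problem (9), we classified all duality mappings of $\ell_p$ and $L_p[0,1]$. We have not determined the exact criterion for (9) with a general $f$, nor for (3) when exactly one of the two functions is quadratic.
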